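# A Short Proof of PATE's Data-Dependent Privacy Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Private Aggregation of Teacher Ensembles (PATE) owes its small privacy costs to a data-dependent bound: a mechanism that almost always returns the same answer on a dataset leaks little on that dataset. Papernot et al. (2018) established this bound for Rényi differential privacy. However, most of their proof is a calculus argument that replaces the probability of an unlikely answer by an upper bound on it, and that argument needs an extra hypothesis.

In this work, we show that a coin flip can replace the calculus. The coin moves part of the likely outcome into the unlikely event, so that this event has exactly the prescribed probability. Two applications of Jensen's inequality then give the theorem with the same constants. The extra hypothesis is not needed. We require only that the denominator in the bound be positive, which the original proof also assumes.

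## 1 Introduction

Models trained on sensitive records can reveal those records. PATE (Papernot et al., 2017) limits this risk by training many teachers on disjoint data and letting a student model see only the results of noisy votes among them. A worst-case analysis charges the same privacy cost for every vote. A data-dependent analysis charges much less when the teachers agree.

The main theorem of Papernot et al. (2018, Theorem 6) supplies this analysis for any mechanism with Rényi differential privacy (RDP). It bounds the privacy cost at a dataset in terms of two RDP guarantees and a number $\tilde q$. This number is an upper bound on the probability $q$ that the mechanism misses its likely outcome.

The original proof first obtains the bound with $q$ in place of $\tilde q$. It then shows that the resulting expression increases between $q$ and $\tilde q$. This second stage differentiates both terms of the bound, analyzes an auxiliary function of two variables, and restricts the range of $\tilde q$.

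Our contribution is a proof with no second stage. We work from the start with an event of probability exactly $\tilde q$, obtained by flipping an independent coin. The proof takes no derivatives, has no case analysis, and uses only the definition of Rényi divergence and Jensen's inequality. It also covers values of $\tilde q$ at which the bound is not monotone, where the original method cannot apply.

Section 2 discusses related work, and Section 3 gives the background and the idea. Section 4 states the results, Section 5 compares them with the original analysis, and Section 6 concludes. Complete proofs are in Appendix A.

## 2 Related Work

The first bound of this kind is Theorem 3 of Papernot et al. (2017), for pure differential privacy. Papernot et al. (2018) extended it to RDP (Mironov, 2017) in order to analyze Gaussian noise. Their proof is the closest work to ours, and the only proof of the RDP version that we know. The bound is theirs, as is the plan of treating the likely outcome with one RDP guarantee and the remaining outcomes with the other.

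Later work uses the theorem as a tool. Boenisch et al. (2023, Lemma 5) restate it, including the extra hypothesis, to obtain individual privacy guarantees. Redberg et al. (2023) combine the data-dependent analysis with propose-test-release. Chadha et al. (2024) take a different route and compute the divergence of noisy argmax exactly for a given pair of vote histograms.

Our two tools are classical. Randomizing on an atom to obtain an event of prescribed probability is the device behind randomized Neyman–Pearson tests (see Lehmann & Romano, 2005, Chapter 3). One of our uses of Jensen's inequality amounts to the probability preservation property of Rényi divergence (Langlois et al., 2014; Mironov, 2017, Proposition 10), which we rederive. What is new, to our knowledge, is that the randomization removes both the monotonicity argument and its hypothesis.

## 3 Background and Overview

### 3.1 The PATE Framework

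On a given query, each teacher votes for one of $m\ge2$ classes. Write $n_i$ for the number of votes for class $i$. The GNMax aggregator of Papernot et al. (2018) returns

$$\mathcal M_\sigma(D)=\arg\max_i\,\{n_i+Z_i\},$$

where the $Z_i$ are independent $\mathcal N(0,\sigma^2)$ variables. Neighboring datasets differ in the data of a single teacher, so at most one vote changes.

### 3.2 Rényi Differential Privacy

**Definition 1 (Rényi Divergence).** For $1<\lambda<\infty$ and distributions $P\ll Q$,

$$
e^{(\lambda-1)D_\lambda(P\|Q)}
=\mathbb E_Q\!\left[\left(\frac{dP}{dQ}\right)^{\lambda}\right]
=\mathbb E_P\!\left[\left(\frac{dP}{dQ}\right)^{\lambda-1}\right].
$$

If $P\not\ll Q$, the divergence is infinite. Orders $1$ and $\infty$ are defined by limits.

For discrete outputs, $dP/dQ$ is the ratio $P(i)/Q(i)$. We allow any output space in which single points are measurable.

**Definition 2 (RDP; Mironov, 2017).** A mechanism $\mathcal M$ is $(\lambda,\varepsilon)$-RDP, for a finite $\varepsilon\geq0$, if $D_\lambda(\mathcal M(D)\|\mathcal M(D'))\le\varepsilon$ whenever $D$ and $D'$ are neighbors.

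Being neighbors is a symmetric relation, so RDP bounds the divergence in both directions.

### 3.3 Data-dependent Privacy with a Coin Flip

The privacy cost is determined by a moment of the likelihood ratio $L$. On the likely outcome, $L$ is a constant. On any other event, $L$ can be controlled by the RDP guarantees and the probability of that event.

The second estimate remains valid if the event contains part of the likely outcome. We may therefore enlarge the unlikely event until its probability is $\tilde q$, and $L$ is still constant on what remains. The exact probability $q$ never enters the estimates, so there are no two values of the bound to compare.

## 4 A Simpler Privacy Analysis for PATE

### 4.1 The Data-dependent Bound

**Theorem 3.** *Let $\mathcal M$ be both $(\mu_1,\varepsilon_1)$-RDP and $(\mu_2,\varepsilon_2)$-RDP, where $1<\mu_1,\mu_2<\infty$. Suppose that a dataset $D$, an outcome $i^*$ and a number $0<\tilde q<e^{-\varepsilon_2}$ satisfy*

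$$\Pr[\mathcal M(D)\ne i^*]\le\tilde q .$$

*Then for every neighbor $D'$ of $D$ and every $1<\lambda\le\mu_1$,*

$$
D_\lambda(\mathcal M(D)\|\mathcal M(D'))
\le\frac1{\lambda-1}\log\Big((1-\tilde q)\,A^{\lambda-1}+\tilde q\,B^{\lambda-1}\Big),
\tag{1}
$$

*where*

$$
A=\frac{1-\tilde q}{1-(\tilde q\,e^{\varepsilon_2})^{(\mu_2-1)/\mu_2}},
\qquad
B=\frac{e^{\varepsilon_1}}{\tilde q^{\,1/(\mu_1-1)}} .
$$

Inequality (1) is the conclusion of Papernot et al. (2018, Theorem 6). The condition $\tilde q<e^{-\varepsilon_2}$ says precisely that the denominator of $A$ is positive. Appendix A also treats the endpoint values of the parameters.

### 4.2 The Guarantee for the GNMax Aggregator

With the orders chosen by Papernot et al. (2018, Proposition 10), Theorem 3 gives their guarantee for GNMax in the following form.

**Corollary 4.** *Let $i^*$ be a class with the most votes on $D$, and set*

$$\tilde q=\frac12\sum_{i\ne i^*}\operatorname{erfc}\Big(\frac{n_{i^*}-n_i}{2\sigma}\Big).$$

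*Suppose that $\tilde q<e^{-1/\sigma^2}$, and put $u=\sqrt{\log(1/\tilde q)}$. Then $\mathcal M_\sigma$ satisfies (1) for every neighbor $D'$ and every $1<\lambda\le1+\sigma u$, with*

$$A=\frac{1-\tilde q}{1-e^{-(u-1/\sigma)^2}},\qquad B=e^{2u/\sigma+1/\sigma^2}.$$

## 5 Comparison with the Original Analysis

**The hypothesis we remove.** The original theorem assumes that

$$
\tilde q\le e^{(\mu_2-1)\varepsilon_2}\Big/\Big(\frac{\mu_1}{\mu_1-1}\cdot\frac{\mu_2}{\mu_2-1}\Big)^{\mu_2}.
\tag{2}
$$

This is used only to prove that the right side of (1) is increasing in $\tilde q$. Theorem 3 does not assume it.

A better monotonicity lemma could not cover the whole range of Theorem 3. Take $\lambda=\mu_1=\mu_2=2$ and $\varepsilon_2=0$. The argument of the logarithm in (1) is then

$$(1-\tilde q)\big(1+\sqrt{\tilde q}\,\big)+e^{\varepsilon_1},$$

which decreases on $(1/9,1)$. Here (2) allows only $\tilde q\le1/16$, while Theorem 3 allows every $\tilde q\in(0,1)$. We do not claim that the wider range lowers any privacy cost reported for PATE.

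**The condition we make explicit.** The original statement does not list $\tilde q<e^{-\varepsilon_2}$. Its proof needs this condition when it uses the denominator of $A$ as a positive lower bound on a probability.

The condition does not follow from (2), and (1) is false without it. Consider a mechanism that always outputs $i^*$, so that all its divergences are zero, and take

$$\lambda=2,\qquad(\mu_1,\varepsilon_1)=(3,0),\qquad(\mu_2,\varepsilon_2)=(2,\log64),\qquad\tilde q=1/4.$$

Condition (2) holds, since $1/4\le64/9$. But $A=-1/4$ and $B=2$, so (1) would read $0\le\log(5/16)$.

This omission does not affect the application to GNMax. For the orders used there, $\tilde q<e^{-\varepsilon_2}$ is equivalent to $\mu_2>1$, which Papernot et al. do require.

## 6 Conclusions

PATE's data-dependent bound follows from splitting a single expectation along a well-chosen event. Choosing that event with a coin makes an upper bound on the failure probability as easy to use as the exact value. This removes the longest step of the original proof and the hypothesis attached to it. The separate problem of publishing the data-dependent cost privately, which Papernot et al. (2018) address with smooth sensitivity, is not treated here.

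## A Appendix: Privacy Analysis

We prove Theorem 3, then cover its endpoint cases, and finally derive Corollary 4.

**Proof of Theorem 3.** Let $P$ and $Q$ be the distributions of $\mathcal M(D)$ and $\mathcal M(D')$. By RDP they are mutually absolutely continuous. Draw $Y\sim P$ and put $L=\frac{dP}{dQ}(Y)$. Then $\mathbb E[L^{-1}]=1$, and the bounds on $D_{\mu_1}(P\|Q)$ and $D_{\mu_2}(Q\|P)$ read

$$
\mathbb E[L^{\mu_1-1}]\le e^{(\mu_1-1)\varepsilon_1},
\qquad
\mathbb E[L^{-\mu_2}]\le e^{(\mu_2-1)\varepsilon_2}.
$$

Flip an independent coin that lands heads with probability $(1-\tilde q)/P(i^*)\le1$. Let $S$ be the event that $Y\ne i^*$ or the coin lands tails. Then $\Pr[S]=\tilde q$ exactly, and outside $S$ the ratio $L$ equals the constant $c=P(i^*)/Q(i^*)$. For any random variable $X\ge0$ and any $k\ge1$, Jensen's inequality gives

$$
\mathbb E[X\mid S]\le\mathbb E[X^k\mid S]^{1/k}\le\big(\mathbb E[X^k]/\tilde q\big)^{1/k}.
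\tag{3}
$$

Apply (3) with $X=L^{-1}$ and $k=\mu_2$:

$$
1=\mathbb E[L^{-1}]
=\frac{1-\tilde q}{c}+\tilde q\,\mathbb E[L^{-1}\mid S]
\le\frac{1-\tilde q}{c}+(\tilde q\,e^{\varepsilon_2})^{(\mu_2-1)/\mu_2}.
$$

The last term is less than $1$, so this rearranges to $c\le A$. Now apply (3) with $X=L^{\lambda-1}$ and $k=(\mu_1-1)/(\lambda-1)$:

$$
\mathbb E[L^{\lambda-1}]
=(1-\tilde q)\,c^{\lambda-1}+\tilde q\,\mathbb E[L^{\lambda-1}\mid S]
\le(1-\tilde q)\,A^{\lambda-1}+\tilde q\,B^{\lambda-1}.
$$

The left side is $e^{(\lambda-1)D_\lambda(P\|Q)}$, which proves (1). ∎

**Endpoint cases.** The parameter values at the boundary of Theorem 3 need no new argument.

- *Infinite $\mu_1$ or $\mu_2$.* An $(\infty,\varepsilon)$-RDP mechanism is $(\mu,\varepsilon)$-RDP for every finite $\mu$, so we may pass to the limit in (1). With both orders infinite and $\varepsilon_1=\varepsilon_2=\varepsilon$, we get $A=(1-\tilde q)/(1-\tilde q e^\varepsilon)$ and $B=e^\varepsilon$. This recovers Theorem 3 of Papernot et al. (2017).
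- *Extreme $\lambda$.* Letting $\lambda\downarrow1$ gives $D_1(P\|Q)\le(1-\tilde q)\log A+\tilde q\log B$. If $\mu_1=\infty$, we may likewise let $\lambda\to\infty$.
- *$\tilde q=0$.* Here $P$ is a point mass. Since $Q\ll P$, we have $Q=P$, and the divergence is zero.
- *$\tilde q=1$.* The formula is defined when $\varepsilon_2>0$. It then has $A=0$ and reads $D_\lambda(P\|Q)\le\varepsilon_1$. This is the second application of (3), with $S$ the whole space.

**Proof of Corollary 4.** The first two steps are those of Papernot et al. (2018, Propositions 7 and 8). They use two standard facts (Mironov, 2017, Sections III and VI). Post-processing does not increase Rényi divergence, and

$$D_\mu\big(\mathcal N(v,\sigma^2I)\,\|\,\mathcal N(v',\sigma^2I)\big)=\frac{\mu\|v-v'\|_2^2}{2\sigma^2}.$$

First, changing one vote gives $\|v-v'\|_2^2\le2$ for the two vote histograms. Hence $\mathcal M_\sigma$ is $(\mu,\mu/\sigma^2)$-RDP for every $\mu>1$.

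Second, an output other than $i^*$ requires $Z_i-Z_{i^*}\ge n_{i^*}-n_i$ for some $i\ne i^*$. Each difference $Z_i-Z_{i^*}$ has distribution $\mathcal N(0,2\sigma^2)$, so a union bound gives $\Pr[\mathcal M_\sigma(D)\ne i^*]\le\tilde q$.

Finally, take $\mu_2=\sigma u$, $\mu_1=1+\sigma u$ and $\varepsilon_j=\mu_j/\sigma^2$ for $j=1,2$. The assumption on $\tilde q$ says that $u>1/\sigma$. Thus $\mu_2>1$ and $\tilde q e^{\varepsilon_2}=e^{-u(u-1/\sigma)}<1$, so Theorem 3 applies. Substitution gives

$$
(\tilde q\,e^{\varepsilon_2})^{(\mu_2-1)/\mu_2}=e^{-(u-1/\sigma)^2},
\qquad
\frac{e^{\varepsilon_1}}{\tilde q^{\,1/(\mu_1-1)}}=e^{2u/\sigma+1/\sigma^2},
$$

which yields the stated values of $A$ and $B$. ∎
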